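# A Short Proof of Linear Convergence of the Extra-Point Method for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extra-point method of Huang and Zhang combines extra-gradient, heavy-ball, Nesterov and optimistic steps. We give a short, self-contained proof of its linear convergence for strongly monotone variational inequalities, with the original constants and over the whole original parameter range. One lemma, proved in three estimates, covers both the unprojected and the projected form of the method. We also show that the printed main theorem omits a term and is false without it for some constrained problems. We prove the theorem with this term restored. The term can be dropped for unconstrained problems, and for all problems once the extra point is projected.

## 1 Introduction

Let $\mathcal Z\subseteq\mathbb R^n$ be nonempty, closed and convex. The variational inequality (VI) studied here asks for a point $z^*\in\mathcal Z$ with
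$$F(z^*)^\top(z-z^*)\ge0,\qquad\forall z\in\mathcal Z.\tag{1}$$
The mapping $F$ is defined on a closed convex set $\mathcal W\supseteq\mathcal Z$. For some $L\ge\mu>0$ and all $z,z'\in\mathcal W$, it satisfies
$$(F(z)-F(z'))^\top(z-z')\ge\mu\|z-z'\|^2,\qquad\|F(z)-F(z')\|\le L\|z-z'\|.\tag{2}$$
Then $z^*$ exists and is unique [5]. We write $\kappa=L/\mu$ and $\sigma=1/\kappa$.

Huang and Zhang [7] introduced the five-parameter *extra-point method*
$$\left\{\begin{aligned}z^{k+0.5}&=P_{\mathcal W}\big(z^k+\beta(z^k-z^{k-1})-\eta F(z^k)\big),\\ z^{k+1}&=P_{\mathcal Z}\big(z^k-\alpha F(z^{k+0.5})+\gamma(z^k-z^{k-1})-\tau(F(z^k)-F(z^{k-1}))\big).\end{aligned}\right.\tag{3}$$
Here $P$ denotes Euclidean projection, $\alpha,\eta>0$, $\beta,\gamma,\tau\ge0$, and $z^{-1},z^0\in\mathcal Z$ are arbitrary. Their main result, [7, Theorem 3.3], is a linear rate for $\mathcal W=\mathbb R^n$, where the first projection is absent. Its proof expands the square of a sum of five vectors and follows the cross terms through several long estimates. A different argument gives [7, Theorem 3.5], which treats $\mathcal W=\mathcal Z$ and $\eta=\alpha$. The stochastic extension [8] also takes $\mathcal W=\mathcal Z$ and $\eta=\alpha$. We know of no other proof of these theorems.

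Our tools come from the literature on the extra-gradient method of Korpelevich [9]. Measuring a step by a single residual is the idea of the hybrid proximal extragradient method of Solodov and Svaiter [11]; a related prox inequality is used by Nemirovski [10]. Reusing a multiple of the normal vector from the first projection is a device of projection and contraction methods; see He, Liao and Wang [6]. The closest argument to ours is that of Alves, Monteiro and Svaiter [2, Proposition A.1], who derive a linear rate from such a residual when there is no momentum. Inertial versions appear in [1, 3], and inertia is treated as a perturbation in [4]. Unequal step sizes are analyzed, with sublinear rates, in [12]. No result of these papers is assumed below.

The simplification offered here is to collect all the directions in (3) into one residual and to bound its norm *before* squaring. The cross terms of [7] then never appear, and the cases $\mathcal W=\mathbb R^n$ and $\mathcal W=\mathcal Z$ need no separate analysis.

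The statement also needs a correction. As printed, [7, Theorem 3.3] is false, because its proof discards the term
$$g_k:=2\alpha F(z^*)^\top(z^{k+0.5}-z^*),$$
which can be negative when $z^{k+0.5}\notin\mathcal Z$. We prove the theorem with this term kept and with no other change to its constants or parameter conditions. The separate results of [7] on convex minimization are not considered.

Section 2 gives a projection inequality and the counterexample. Section 3 derives both convergence theorems from one lemma, whose proof is in Appendix A.

## 2 An Analysis of the Two Projections

The only property of the projection onto a closed convex set $\mathcal C$ that the convergence proof uses is
$$(x-P_{\mathcal C}(x))^\top(y-P_{\mathcal C}(x))\le0,\qquad\forall y\in\mathcal C.\tag{4}$$

### 2.1 A residual inequality

**Lemma 2.1.** *Suppose $0\in\mathcal Z$. Let $z^+=P_{\mathcal Z}(u)$, $w=P_{\mathcal W}(v)$ and $r\ge0$. Then*
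$$\|z^+\|^2\le2u^\top w-\|w\|^2+\|u-w-r(v-w)\|^2.\tag{5}$$

*Proof.* Put $\xi=r(v-w)$. Since $0\in\mathcal Z$ and $z^+\in\mathcal W$, (4) gives $\|z^+\|^2\le u^\top z^+$ and $\xi^\top z^+\le\xi^\top w$. Hence
$$2\|z^+\|^2\le2(u-\xi)^\top z^++2\xi^\top w\le\|z^+\|^2+\|u-\xi\|^2+2\xi^\top w,$$
and $\|u-\xi\|^2+2\xi^\top w$ equals the right side of (5). ∎

### 2.2 An infeasible extra point

The printed form of [7, Theorem 3.3] implies that (3) with $\mathcal W=\mathbb R^n$ converges to $z^*$ for every $\mathcal Z$. The following linear complementarity problem refutes this for every choice of parameters.

Take $L>\mu$, $\omega=\sqrt{L^2-\mu^2}$, $\mathcal Z=\mathbb R^2_+$, $\mathcal W=\mathbb R^2$ and
$$F(z)=\begin{pmatrix}\mu&\omega\\-\omega&\mu\end{pmatrix}z+\begin{pmatrix}0\\1\end{pmatrix}.$$
Then (2) holds and $z^*=0$. Starting from $z^{-1}=z^0=z^*$ gives $z^{0.5}=(0,-\eta)^\top$, so the first coordinate of $z^1$ is $\alpha\eta\omega>0$. The method therefore leaves the solution. Since the update is continuous in $(z^{k-1},z^k)$, no starting points yield $z^k\to z^*$.

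In this example $g_0=-2\alpha\eta<0$. The proof in [7, Appendix A.2] uses $g_k\ge0$ when it bounds $-2\alpha(z^k-z^*)^\top F(z^{k+0.5})$, but (1) guarantees that sign only for points of $\mathcal Z$.

## 3 Linear Convergence of the Extra-Point Method

### 3.1 The general scheme

Write $d_k=\|z^k-z^*\|^2$ and
$$r=\frac\alpha\eta,\qquad q=\sqrt{(r-1)^2+\alpha^2L^2},\qquad p=\gamma+\tau L,\qquad h=|\gamma-r\beta|+\tau L,\qquad\nu=\alpha\mu-p.$$
The number $q$ measures the residual of the plain extra-gradient step. The numbers $p$ and $h$ measure what momentum and optimism add to the step and to the residual, respectively.

**Lemma 3.1.** *Suppose $r\ge1$, $\nu\ge0$ and $q^2+2h\le1-2\nu$. With $c=p+(1-2\nu)h$, the iterates of (3) satisfy*
$$d_{k+1}\le(1-\nu+c)\,d_k+c\,d_{k-1}-g_k.\tag{6}$$

*Proof.* See Appendix A. ∎

To turn (6) into a contraction we use the elementary step of [7, Lemma 3.2], reproved here.

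**Lemma 3.2.** *Suppose (6) holds, with $0\le c\le b<a\le\nu-c<1$. Then every $\theta$ with*
$$\frac{\sqrt{(1-a)^2+4b}-(1-a)}2\le\theta<a\tag{7}$$
*satisfies*
$$d_{k+1}+\theta d_k\le\big(1-(a-\theta)\big)(d_k+\theta d_{k-1})-g_k.\tag{8}$$

*Proof.* By (6), $d_{k+1}\le(1-a)d_k+b\,d_{k-1}-g_k$. By (7), $b\le\theta(1-a+\theta)$. Add $\theta d_k$ to both sides of the first inequality. ∎

The choice $\theta=(a+b)/2$ satisfies (7), since then $\theta(1-a+\theta)-b=(a-\theta)(1-\theta)>0$. The main theorem now follows by comparing coefficients.

**Theorem 3.3.** *Assume (2), and let*
$$a=\alpha\mu-5\gamma-\tau L(3+2\tau L+2r+2\alpha L),\qquad b=3\gamma+2\tau L(1+\tau L+r+\alpha L).$$
*Suppose that*
$$r\ge1,\qquad\gamma=r\beta,\qquad b<a,\qquad q^2+2\alpha\mu+\gamma+\tau L(r+\alpha L)\le1.\tag{9}$$
*Then the iterates of (3) satisfy (8) for all $k\ge0$ and all $\theta$ in (7). In particular,*
$$\|z^{k+1}-z^*\|^2+\theta\|z^k-z^*\|^2\le\big(1-(a-\theta)\big)\big(\|z^k-z^*\|^2+\theta\|z^{k-1}-z^*\|^2\big)\tag{10}$$
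*whenever $g_k\ge0$. This is the case if $F(z^*)=0$ (for example, if $\mathcal Z=\mathbb R^n$), and also if $z^{k+0.5}\in\mathcal Z$ (for example, if $\mathcal W=\mathcal Z$).*

*Proof.* Here $h=\tau L\le p$ and $\nu\ge a>0$. Also $q^2+2h+2\nu\le q^2+2\alpha\mu\le1$, so Lemma 3.1 applies. Moreover,
$$c\le p+h=\gamma+2\tau L\le b,\qquad1>\nu-c\ge\alpha\mu-2\gamma-3\tau L\ge a.$$
Lemma 3.2 gives (8). The last assertion follows from the definition of $g_k$ and (1). ∎

**Comparison with the original statement.** The constants and conditions above are exactly those of [7, Theorem 3.3]. There they are printed as
$$a=\alpha\mu-3\gamma-\tau L(3+2\tau L+2r+2\alpha L)-X,\qquad b=\gamma+2\tau L(1+\tau L+r+\alpha L)+X,$$
with $X=2(\gamma-r\beta)^2+2|r\beta+r(\gamma-r\beta)|$, subject to the system [7, (17)]. That system reduces to (9) as follows.

1. Its first line is $b<a$, which forces $\alpha>0$.
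2. Its sixth line then reads $\gamma=r\beta$. Hence $X=2\gamma$ and the fifth line is vacuous.
3. Its fourth line is $r\ge1$.
4. Its third line is the last inequality of (9), and it implies the second line, $a<1$.

The seventh line only lists the signs of the parameters.

As an example, take the parameters proposed in [7],
$$(\alpha,\beta,\gamma,\eta,\tau)=\Big(\frac1{4L},\frac\sigma{64},\frac\sigma{64},\frac1{4L},\frac\sigma{128L}\Big).$$
Lemma 3.1 applies with $\nu=29\sigma/128$ and $c\le4\sigma/128$. We may therefore use Lemma 3.2 with $a=25\sigma/128$, $b=4\sigma/128$ and $\theta=(a+b)/2$. When all $g_k\ge0$, the contraction factor is $1-21\sigma/256$, compared with $1-5\sigma/256$ in [7]. Thus $\mathcal O(\kappa\ln(1/\epsilon))$ iterations give $\|z^k-z^*\|\le\epsilon$.

### 3.2 The scheme with restricted domain

For $\mathcal W=\mathcal Z$, Theorem 3.3 already gives (10) on every feasible set, even when $\eta\ne\alpha$. The companion result [7, Theorem 3.5] instead fixes $\eta=\alpha$ and allows $\beta\ne\gamma$. It follows from the same lemma.

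**Theorem 3.4.** *Assume (2) with $\mathcal W=\mathcal Z$, and suppose that*
$$\eta=\alpha,\qquad\alpha L+2\alpha\mu\le1,\qquad6\gamma+4|\gamma-\beta|+5\tau L<\alpha\mu.\tag{11}$$
*Then (10) holds for all $k\ge0$ and all $\theta$ in (7), where*
$$a=\frac{\alpha\mu-4\gamma-2|\gamma-\beta|-3\tau L}{1-\tau L},\qquad b=\frac{2\gamma+2|\gamma-\beta|+2\tau L}{1-\tau L}.$$

*Proof.* We have $r=1$, $q=\alpha L$, $0<\nu<1$, $\tau L<1$, $b<a$ and $g_k\ge0$. Both $q$ and $1-q$ are at least $\alpha\mu$, and one of them is at least $1/2$. Hence $q-q^2\ge\alpha\mu/2\ge2|\gamma-\beta|$, and
$$q^2+2h+2\nu\le q^2+2|\gamma-\beta|+2\alpha\mu\le q+2\alpha\mu\le1.$$
So Lemma 3.1 applies. We have $c\le p+h\le b$. Since $c\ge0$ and $2h\ge\tau L$, we also have
$$(1-\tau L)(\nu-c)\ge\nu-\tau L\nu-c\ge\nu-p-h\ge(1-\tau L)a.$$
Lemma 3.2 finishes the proof. ∎

Conditions (11) follow from the fifth, fourth and second lines of [7, (21)], so no admissible parameters are lost. Our $a$ is the value derived in the text preceding [7, Theorem 3.5].

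The display in that theorem has $+4\gamma+2|\gamma-\beta|$ in the numerator of $a$, which is a misprint. To see this, take $F(z)=z$ on $\mathbb R$, $\alpha=\eta=0.3$, $\beta=\gamma=0.04$, $\tau=0$ and $z^{-1}=z^0=1$. The printed signs, with the smallest admissible $\theta$, would give $d_1\le0.62$. In fact $d_1=0.79^2>0.62$.

## 4 Conclusion

The convergence theory of the extra-point method for strongly monotone VI reduces to the projection inequality (5) and a bound on one residual. This recovers the constants of both VI theorems of [7] by a single argument. It also identifies the term $g_k$ missing from the main theorem, and shows that projecting the extra point removes the need for it without changing the parameter range or the rate.

## Appendix A. Proof of Lemma 3.1

Translate so that $z^*=0$. Write $z=z^k$, $w=z^{k+0.5}$, $s=\|z-w\|$ and $\delta=\|z-z^{k-1}\|$, and let
$$e=\gamma(z-z^{k-1})-\tau\big(F(z)-F(z^{k-1})\big),\qquad\text{so that }\|e\|\le p\delta.$$
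We apply Lemma 2.1 with $r=\alpha/\eta$, $u=z-\alpha F(w)+e$ and $v=z+\beta(z-z^{k-1})-\eta F(z)$.

**The first two terms of (5).** Strong monotonicity gives $2\alpha F(w)^\top w\ge2\alpha\mu\|w\|^2+g_k$. Also $2e^\top w\le2p\delta\|w\|\le2p\|w\|^2+\frac p2\delta^2$. Therefore
$$\begin{aligned}2u^\top w-\|w\|^2&=d_k-s^2-2\alpha F(w)^\top w+2e^\top w\\&\le d_k-s^2-2\nu\|w\|^2+\tfrac p2\delta^2-g_k.\end{aligned}\tag{12}$$

**The residual.** Since $r\eta=\alpha$,
$$u-w-r(v-w)=\big[\alpha(F(z)-F(w))-(r-1)(z-w)\big]+\big[e-r\beta(z-z^{k-1})\big].$$
The first bracket has norm at most $qs$, because $F$ is $L$-Lipschitz and $(r-1)(F(z)-F(w))^\top(z-w)\ge0$. The second has norm at most $h\delta$. By the Cauchy–Schwarz inequality and the hypothesis,
$$\|u-w-r(v-w)\|^2\le(qs+h\delta)^2\le(q^2+2h)\big(s^2+\tfrac h2\delta^2\big)\le(1-2\nu)\big(s^2+\tfrac h2\delta^2\big).\tag{13}$$

**The sum.** Substituting (12) and (13) into (5) yields
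$$d_{k+1}\le d_k-2\nu\big(s^2+\|w\|^2\big)+\tfrac c2\delta^2-g_k.$$
Since $\nu,c\ge0$, the bounds $2(s^2+\|w\|^2)\ge d_k$ and $\frac12\delta^2\le d_k+d_{k-1}$ give (6). ∎
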